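\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{problemdefinition}{Problem Definition}

\newcommand{\CC}{\mathcal C}
\newcommand{\LL}{\mathcal L}
\newcommand{\PP}{\mathcal P}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\OO}{\mathcal O}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\up}{\operatorname{up}}
\newcommand{\down}{\operatorname{down}}

\title{Tight Query Bounds for Eliciting Weakly Single Crossing Profiles on Trees and Median Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dey showed that a weakly single-crossing profile on trees, with $n$ voters and $m$ candidates, can be elicited with $\OO(mn+\min\{m^2,n\}m\log m)$ comparison queries, and asked for an extension to median graphs. We prove that the query complexity is $\Theta(mn\log(2+m/n))$ for all $m\ge2$ and $n\ge1$, both on trees and on median graphs. The upper bound holds for every profile in which no three voters form a Condorcet cycle. The voters may arrive one at a time, and nothing else about the domain has to be known. On trees, our algorithm is deterministic and runs in polynomial time. In the general case, a polynomial-time randomized algorithm that never errs attains the bound in expectation, and a deterministic algorithm with no time guarantee attains it in the worst case. The lower bound already holds for single-crossing profiles with an unknown voter order, even with random access and bounded error. We also determine the query complexity, for $m\ge4$, when the single-crossing order is known and access is random.
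\end{abstract}

\section{Introduction}

Majority voting can produce cycles. If three voters rank three candidates as $abc$, $bca$, and $cab$, then each candidate loses to another one. Much of social choice theory therefore deals with restricted domains in which this configuration, the \emph{Condorcet cycle}, cannot occur. The classical examples are the single-peaked domain~\cite{Bla48} and the single-crossing domain~\cite{Mir71}. In the latter, the voters lie on a line along which each pair of candidates changes its order at most once.

The line can be replaced by a tree or, more generally, by a median graph~\cite{Dem12,CPS15}. Dey~\cite{Dey16} introduced the \emph{weakly} single-crossing profiles on trees, in which some nodes of the tree may be absent from the electorate. The corresponding class for median graphs is as large as it could be. By a theorem of Puppe and Slinko~\cite{PS19}, every profile in which no three voters form a Condorcet cycle draws its preferences from a single-crossing profile on a median graph. We call profiles with no such three voters \emph{Condorcet profiles}. They are the value-restricted profiles of Sen~\cite{Sen66}.

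\subsection{Motivation and Contribution}

Preferences have to be learned before they can be aggregated. Suppose that we learn them by asking voters to compare two candidates. Sorting $m$ candidates separately for each of $n$ voters takes $\OO(mn\log m)$ queries, and we would like to know how much a domain restriction saves.

For weakly single-crossing profiles on trees, the best bound we know of is $\OO(mn+\min\{m^2,n\}m\log m)$, and the accompanying lower bound is $\Omega(mn+m\log m)$~\cite{Dey16}. This upper bound is no better than separate sorting until $n$ exceeds $m^2$, and it reaches $\OO(m)$ queries per voter only at $n=\Omega(m^2\log m)$. The same gap is present for ordinary single-crossing profiles with an unknown voter order~\cite{DM16b}. Elicitation on median graphs is posed as an open problem in~\cite{Dey16}.

We close the gap and solve the problem for median graphs. For lines, trees, and median graphs alike, the query complexity is
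\[
\Theta\bigl(mn\log(2+m/n)\bigr).
\]
Thus $\OO(m)$ queries per voter suffice exactly when $n=\Omega(m)$. Moreover, up to a constant factor, the promise that a profile is single-crossing is worth no more than the promise that it contains no Condorcet cycle. Our results are as follows. The algorithms in the first two items need only sequential access to the voters, in an arbitrary order.

\begin{itemize}
\item A deterministic polynomial-time algorithm elicits weakly single-crossing profiles on an unknown tree with at most $2mn\log(1+m/n)+8mn$ queries [Theorem~\ref{thm:tree}]. This saves a factor of order $\log m$ over~\cite{Dey16} throughout the range $m\le n\le m^2$.

\item Our main result is a polynomial-time randomized algorithm that never errs and elicits every Condorcet profile with $\OO(mn\log(2+m/n))$ queries in expectation [Theorem~\ref{thm:main}]. A deterministic algorithm attains the same bound in the worst case, but we do not know how to run it in polynomial time [Corollary~\ref{cor:det}].

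\item Eliciting single-crossing profiles with an unknown voter order takes $\Omega(mn\log(2+m/n))$ queries, even with random access and error probability $1/3$ [Theorem~\ref{thm:lower}]. We also obtain that the number of Condorcet profiles is $2^{\Theta(mn\log(2+m/n))}$ [Corollary~\ref{cor:count}].

\item Suppose that the single-crossing order is known, access is random, and $m\ge4$. Then the query complexity is $\Theta(mn\log(2+m/n))$ for $n\le m$ and $\Theta(m^2\log(2+n/m))$ for $n\ge m$ [Theorem~\ref{thm:known}]. Hence the bound $\Omega(m^2\log n)$ stated for this model in~\cite{Dey16} is valid for $n\ge m^{1+\varepsilon}$ with fixed $\varepsilon>0$, but not for all $n$.
\end{itemize}

\section{Related Work}

Conitzer~\cite{Con09} showed that single-peaked preferences can be elicited with $\OO(m)$ queries per voter once the axis or one preference is known. Dey and Misra studied profiles that are single-peaked on trees~\cite{DM16a} and single-crossing profiles~\cite{DM16b}. For the latter, they obtained $\OO(mn+m^3\log m)$ queries when the voter order is unknown. When it is known, they obtained $\OO(mn+m^2\log n)$ for an arbitrary arrival order, $\OO(mn+m^2)$ for arrival in the single-crossing order, and $\OO(m^2\log n)$ for random access. The bound of Theorem~\ref{thm:tree} is $\OO(mn+m^2)$ with no knowledge of the order. See~\cite{ELP22} for a survey of restricted domains and~\cite{LL17} for the enumeration of restricted profiles.

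A set of preferences with no Condorcet cycle is called a Condorcet domain. Raz~\cite{Raz00} proved that it has size $2^{\OO(m)}$, and Karpov et al.~\cite{KMM26} give recent exponential lower bounds. Together with a theorem of Fredman~\cite{Fre76}, the bound of Raz gives $\OO(m)$ queries per voter when the domain is \emph{known}. This argument gives no efficient algorithm, and it does not address the cost of learning the domain, which is our subject. Opler~\cite{Opl24} sorts pattern-avoiding sequences in linear time. There the input order is the given reference for the restriction, whereas in our setting each set of three candidates has its own unknown restriction.

We use several known techniques. Weighted binary search is due to Gilbert and Moore~\cite{GM59}, and its use in insertion sort is due to Fredman~\cite{Fre76} and Moran and Yehudayoff~\cite{MY16}. Bai and Coester~\cite{BC23} insert items in a random order with the help of predictions. Their theorem on multiple predictors is a randomized counterpart of our Lemma~\ref{lem:near}. Lemma~\ref{lem:packing} is the packing argument familiar from online Steiner trees~\cite{IW91}. The proof of Theorem~\ref{thm:main} uses Clarkson--Shor sampling~\cite{CS89} and backwards analysis~\cite{Sei93}. Our lower bound uses a grid with many collinear subsets, as is common in incidence geometry~\cite{Ele02}.

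\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$, and logarithms are to base $2$. There are $m\ge2$ candidates, forming a set $\CC=\{c_1,\dots,c_m\}$, and $n\ge1$ voters. A \emph{preference} is a linear order on $\CC$, and $\LL(\CC)$ is the set of all preferences. A \emph{profile} is a tuple $\PP=(\succ_t)_{t\in[n]}$ of preferences, and a \emph{sub-profile} is obtained by deleting voters. For an order $\rho$, we write $\rho|_S$ for its restriction to $S$ and $\pos_\rho(x)$ for the position of $x$, where position $1$ is the top. The \emph{Kendall distance} $d(u,v)$ is the number of pairs of candidates on which the preferences $u$ and $v$ disagree. It is a metric.

A connected graph is a \emph{median graph} if any three nodes have a unique node, their median, that lies on a shortest path between each two of them. Every tree is a median graph.

\begin{definition}[Single Crossing Profiles on Graphs]
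A profile is \emph{single-crossing on} a connected graph whose nodes are the voters if, along every shortest path, each pair of candidates changes its order at most once. It is \emph{single-crossing} if this holds for some path graph. It is \emph{weakly single-crossing on trees (on median graphs)} if it is a sub-profile of a profile that is single-crossing on some tree (median graph).
\end{definition}

Any two edges of a tree lie on a common path. So on a tree the condition says that each pair of candidates changes its order across at most one edge.

A \emph{triple} $abc$ is a sequence of three distinct candidates. An order \emph{contains} $abc$ if it ranks $a$ above $b$ and $b$ above $c$.

\begin{definition}[Condorcet Profile]
A profile is a \emph{Condorcet profile} if there is no triple $abc$ such that each of $abc$, $bca$, and $cab$ is contained in some preference of the profile.
\end{definition}

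This is the triad majority property of~\cite{Dey16}. The following fact is well known~\cite{Dem12}.

\begin{observation}\label{obs:median}
Every weakly single-crossing profile on median graphs is a Condorcet profile.
\end{observation}

\begin{proof}
If two voters agree on a pair, then so does every node on a shortest path between them. The median of three voters containing $abc$, $bca$, and $cab$ would thus prefer $a$ to $b$, $b$ to $c$, and $c$ to $a$.
\end{proof}

\subsection{Problem Formulation}

A \emph{query} names a voter and two candidates, and returns the candidate that the voter prefers.

\begin{problemdefinition}[\textsc{Preference Elicitation}]
Determine a profile by queries, given the promise that it belongs to a specified class.
\end{problemdefinition}

The query complexity of a randomized algorithm is the maximum, over the profiles of the class, of its expected number of queries. An algorithm has \emph{bounded error} if it is correct with probability at least $2/3$ on each profile of the class.

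Our algorithms build a preference by insertion. If $w$ is an order on $k-1$ candidates and $x$ is another candidate, then $w_g$ denotes the order obtained by inserting $x$ at position $g\in[k]$. We recall three standard facts, with proofs.

\begin{lemma}[\cite{GM59}]\label{lem:search}
Suppose that a voter's order $w$ on $k-1$ candidates is known. Let $\omega(1),\dots,\omega(k)$ be nonnegative rational weights with sum $W$. If the voter places $x$ at a position $g$ with $\omega(g)>0$, then $g$ can be found in polynomial time with at most $\log(W/\omega(g))+2$ queries.
\end{lemma}

\begin{proof}
Discard the positions of weight zero. Cut $[0,1)$ into consecutive intervals of lengths $\omega(h)/W$, with midpoints $z_h$. For any $\theta$, the question whether $z_g<\theta$ has the form ``is $g\le h$?'', so at most one query answers it. Bisect $[0,1)$, keeping the half that contains $z_g$, until only one midpoint remains. All other midpoints are more than $\omega(g)/(2W)$ away from $z_g$. Hence $\lceil\log(2W/\omega(g))\rceil$ steps suffice.
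\end{proof}

\begin{lemma}[\cite{Fre76,MY16}]\label{lem:prior}
Let $\mu$ be a distribution on $\LL(\CC)$ with rational probabilities. A deterministic algorithm elicits any preference $v$ with $\mu(v)>0$ using at most $\log(1/\mu(v))+2m$ queries. It runs in polynomial time if the probability of any given restriction to $\{c_1,\dots,c_k\}$, $k\in[m]$, can be computed in polynomial time.
\end{lemma}

\begin{proof}
Insert $c_1,\dots,c_m$ in this order by Lemma~\ref{lem:search}. When inserting $c_k$ into $w$, let $\omega(g)$ be the probability that the restriction to $\{c_1,\dots,c_k\}$ is $w_g$. Then $W$ is the probability of the restriction $w$, so the logarithms telescope.
\end{proof}

\begin{lemma}\label{lem:counting}
A bounded-error algorithm that elicits a class of $N\ge2$ profiles has query complexity at least $(\log N)/60$.
\end{lemma}

\begin{proof}
Let $q$ be the query complexity, and abort every run that would exceed $12q$ queries. By Markov's inequality, the success probability on each profile is still at least $7/12$. Some choice of the random bits therefore gives a binary decision tree of depth at most $12q$ that is correct on at least $7N/12$ profiles. Hence $12q\ge\log N-\log(12/7)\ge(\log N)/5$.
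\end{proof}

\subsection{Model of Input}

With \emph{random access}, any voter can be queried at any time. With \emph{sequential access}, the voters arrive in an order that we do not control, and a voter cannot be queried after the next one arrives. In Sections~\ref{sec:tree} and~\ref{sec:median}, access is sequential and the voters are numbered in their order of arrival. All our lower bounds allow random access.

\section{Elicitation Algorithm for Trees}\label{sec:tree}

In this section, we give the deterministic algorithm for trees. The algorithm of~\cite{Dey16} saves queries when a new preference equals one in the tree built so far. We save queries as soon as it is close to an earlier preference, and we never construct the tree. We begin by showing that the nearest earlier preference need not be known.

\begin{lemma}\label{lem:near}
Given a nonempty set $\QQ\subseteq\LL(\CC)$, a deterministic polynomial-time algorithm elicits any preference $v$ with at most $\log|\QQ|+4m+2m\log(1+D/m)$ queries, where $D=\min_{u\in\QQ}d(u,v)$.
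\end{lemma}

\begin{proof}
Let $r_k(v)$ be the position of $c_k$ in the restriction of $v$ to $\{c_1,\dots,c_k\}$. The map $v\mapsto(r_1(v),\dots,r_m(v))$ is a bijection onto $[1]\times\dots\times[m]$, and its first $k$ coordinates encode that restriction. For $u\in\QQ$, define a distribution $\mu_u$ by choosing the coordinates independently, with $r_k=g$ having probability proportional to $(1+|g-r_k(u)|)^{-2}$. Each normalizing sum is at most
\begin{equation}\label{eq:three}
\sum_{h\in\mathbb Z}(1+|h|)^{-2}=\pi^2/3-1<3.
\end{equation}
The difference $|r_k(v)-r_k(u)|$ is at most the number of $l<k$ for which $u$ and $v$ disagree on $\{c_l,c_k\}$. These differences therefore sum to at most $d(u,v)$. By the inequality of arithmetic and geometric means,
\[
\mu_u(v)\ge3^{-m}\bigl(1+d(u,v)/m\bigr)^{-2m}.
\]
Now apply Lemma~\ref{lem:prior} to $\mu=|\QQ|^{-1}\sum_{u\in\QQ}\mu_u$, and note that $2+\log3<4$. The probabilities it needs are averages of $|\QQ|$ explicit products, so they can be computed in polynomial time.
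\end{proof}

We next show that few voters can be far from all their predecessors. Put $d_1=m^2$, and $d_t=\min_{s<t}d(\succ_s,\succ_t)$ for $t\ge2$.

\begin{lemma}\label{lem:packing}
Let $\PP$ be weakly single-crossing on trees. Then $\PP$ has at most $\binom m2+1$ distinct preferences, and the $j$-th largest of $d_1,\dots,d_n$ is at most $m^2/j$.
\end{lemma}

\begin{proof}
Take a tree on which a profile containing $\PP$ is single-crossing. Let the length of an edge be the Kendall distance between its ends. Each pair of candidates contributes to at most one edge, so the total length is at most $\binom m2$. In particular, at most $\binom m2$ edges have positive length. This gives the first claim, which also appears in~\cite{Dey16}.

The second claim is clear for $j=1$. For $j\ge2$, let $D$ be the $j$-th largest value and take $j$ voters with $d_t\ge D$. Any two of them are at distance at least $D$, by the definition of $d_t$ for the later one. A closed walk that uses each edge twice visits all of them and has length at most $m^2$. The triangle inequality now gives $jD\le m^2$.
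\end{proof}

\begin{theorem}\label{thm:tree}
A deterministic polynomial-time algorithm elicits every weakly single-crossing profile on trees, with sequential access and no knowledge of the tree, using at most $2mn\log(1+m/n)+8mn$ queries.
\end{theorem}

\begin{proof}
Elicit each voter by Lemma~\ref{lem:near}, where $\QQ$ is the set of distinct preferences found so far. For the first voter, let $\QQ$ consist of one arbitrary preference. Since $|\QQ|\le\binom m2+1\le2^m$, voter $t$ costs at most $5m+2m\log(1+d_t/m)$ queries. By Lemma~\ref{lem:packing}, the total is at most
\[
5mn+2m\sum_{j=1}^n\log\Bigl(1+\frac mj\Bigr)=5mn+2m\log\binom{m+n}{n}.
\]
The result follows from $\binom{m+n}{n}\le(e(1+m/n))^n$ and $2\log e<3$.
\end{proof}

\section{Elicitation Algorithm for Median Graphs}\label{sec:median}

In this section, $\PP$ is an arbitrary Condorcet profile. Lemma~\ref{lem:packing} is no longer available, since $\PP$ can have exponentially many distinct preferences. We therefore learn from the triples that the earlier voters contain.

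The algorithm inserts the candidates in a random order. Before each insertion, it computes the positions that look plausible in view of the earlier voters. There may be many of them, and we concentrate the search near the highest and the lowest. Two structural facts justify this. First, unseen triples of closely ranked candidates are rare, so the true position is usually plausible. Second, few candidates have plausible positions both far above and far below their true position, because nearby candidates of this kind would create a Condorcet cycle.

We begin with the first fact. A triple is \emph{old} at time $t$ if some $\succ_s$ with $s<t$ contains it, and \emph{new} otherwise. The triple $abc$ is \emph{blocked} at time $t$ if both $bca$ and $cab$ are old. Since $\PP$ is a Condorcet profile, $\succ_t$ contains no triple that is blocked at time $t$.

Let $\rho$ be an order on a subset of $\CC$ that contains $abc$. The \emph{span} of $abc$ in $\rho$ is $\pos_\rho(c)-\pos_\rho(a)$, which is at least $2$. Its \emph{scale} is the least integer $j$ for which the span is at most $2^j$. Restricting an order can change the span of a triple, but it does not affect whether the triple is new.

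\begin{lemma}\label{lem:consecutive}
Let $S\subseteq\CC$ and $|S|=k$. There are at most $2k(k-1)$ pairs $(t,abc)$ such that $abc$ is new at time $t$ and is contained in ${\succ_t}|_S$ with span $2$.
\end{lemma}

\begin{proof}
Call an ordered pair $ab$ \emph{adjacent} for voter $s$ if $a$ is immediately above $b$ in ${\succ_s}|_S$. Let $(t,abc)$ be as in the statement, so that $ab$ and $bc$ are adjacent for $t$.

Suppose that $ab$ is adjacent for an earlier voter. That voter ranks $c$ above both or below both of $a$ and $b$. Since $abc$ is new, $c$ is above both, and so $cab$ is old. In the same way, if $bc$ is adjacent for an earlier voter, then $bca$ is old. As $abc$ is not blocked, at least one of $ab$ and $bc$ is adjacent for the first time at time $t$. Charge $(t,abc)$ to this pair.

Each of the $k(k-1)$ ordered pairs is adjacent for the first time at most once, and it then belongs to at most two triples of span $2$. So it is charged at most twice.
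\end{proof}

We extend this bound to all scales by means of the following quantity.

\begin{definition}[Novelty]
Let $\rho$ be an order on $S\subseteq\CC$ and let $x\in S$. The \emph{novelty} $\nu_t(\rho,x)$ is the total weight of the triples that are contained in $\rho$, involve $x$, and are new at time $t$. Here a triple of scale $j$ in $\rho$ has weight $3^{-j}$.
\end{definition}

The base $3$ is chosen to lie strictly between $2$ and $4$. Lemma~\ref{lem:novelty} needs the first inequality, and Lemma~\ref{lem:cost} needs the second.

\begin{lemma}\label{lem:novelty}
For every $S\subseteq\CC$ with $|S|=k$, we have $\sum_{t=1}^n\sum_{x\in S}\nu_t({\succ_t}|_S,x)\le36k^2$.
\end{lemma}

\begin{proof}
Fix $j\ge1$ and put $s=2^j$. Let $N_j$ be the number of pairs $(t,abc)$ such that $abc$ is new at time $t$ and is contained in ${\succ_t}|_S$ with scale $j$. Form $R\subseteq S$ by keeping each candidate independently with probability $1/s$.

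For a pair counted by $N_j$, at most $s-2$ candidates of $S\setminus\{b\}$ lie between $a$ and $c$ in $\succ_t$. So $abc$ survives and has span $2$ in ${\succ_t}|_R$ with probability at least $s^{-3}(1-1/s)^{s-2}\ge s^{-3}/3$. Applying Lemma~\ref{lem:consecutive} to $R$ and taking expectations, we get
\[
\frac{N_j}{3s^3}\le\mathbb E\bigl[2|R|(|R|-1)\bigr]\le\frac{2k^2}{s^2}.
\]
Hence $N_j\le6k^22^j$. Each triple involves three candidates, so the sum in the statement equals
\[
3\sum_{j\ge1}3^{-j}N_j\le18k^2\sum_{j\ge1}(2/3)^j=36k^2.\qedhere
\]
\end{proof}

We can now describe an insertion. Suppose that $|S|=k$, that $x\in S$, and that $w={\succ_t}|_{S\setminus\{x\}}$ has been elicited. For an integer $i\ge0$, the set of \emph{plausible positions at level $i$} is
\[
Z_i(x)=\bigl\{g\in[k]: w_g\text{ contains no triple blocked at time }t,\text{ and }\nu_t(w_g,x)\le2^i\bigr\}.
\]
This set depends only on $w$, $x$, and the earlier voters, so computing it takes no queries. Let $E_i=\{\min Z_i(x),\max Z_i(x)\}$, with $E_i=\emptyset$ if $Z_i(x)$ is empty. We give position $g$ the weight
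\begin{equation}\label{eq:weights}
\omega(g)=\frac1k+\sum_{i=0}^{\lceil2\log k\rceil}\ \sum_{h\in E_i}\frac{2^{-i}}{(1+|g-h|)^2}.
\end{equation}
Algorithm~\ref{alg:main} gives the whole procedure.

\begin{algorithm}[t]
\caption{Eliciting a Condorcet profile with sequential access}\label{alg:main}
\begin{algorithmic}[1]
\State Mark every triple as new
\For{each arriving voter $t$}
  \State Draw a uniformly random ordering $x_1,\dots,x_m$ of $\CC$
  \State $w\gets$ the order on $\{x_1\}$
  \For{$k=2$ to $m$}
    \State Compute the weights~\eqref{eq:weights} for inserting $x_k$ into $w$
    \State Find the position $g$ of $x_k$ by Lemma~\ref{lem:search}, and set $w\gets w_g$
  \EndFor
  \State Output $w$ as $\succ_t$, and mark every triple contained in $w$ as old
\EndFor
\end{algorithmic}
\end{algorithm}

For the next two lemmas, fix a voter $t$ and a set $S$ of size $k\ge2$, and put $\rho={\succ_t}|_S$. We consider each $x\in S$ as the last candidate of $S$ to be inserted. Thus $Z_i(x)$ always refers to $w=\rho|_{S\setminus\{x\}}$, and $w_g$ is the result of moving $x$ to position $g$ in $\rho$.

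Let $\ell(x)$ be the least integer $i\ge0$ with $\nu_t(\rho,x)\le2^i$. Since $\nu_t(\rho,x)\le k^2$, we have $\ell(x)\le\lceil2\log k\rceil$. Since $\rho$ contains no blocked triple, $\pos_\rho(x)\in Z_{\ell(x)}(x)$. We define the nonnegative integers
\[
\up(x)=\pos_\rho(x)-\min Z_{\ell(x)}(x),\qquad
\down(x)=\max Z_{\ell(x)}(x)-\pos_\rho(x),
\]
and $\delta(x)=\min\{\up(x),\down(x)\}$. The second structural fact says that $\delta(x)$ is rarely large.

\begin{lemma}\label{lem:twoway}
For all integers $i,j\ge0$, at most $24k\,2^{i/2}(3/4)^{j/2}$ candidates $x\in S$ satisfy $\ell(x)=i$ and $2^j\le\delta(x)<2^{j+1}$.
\end{lemma}

\begin{proof}
We may assume that $2^j\le k$, since otherwise there is no such candidate. Let $X$ be the set of these candidates for which $\delta(x)=\up(x)$. Reversing all orders and triples preserves Condorcet profiles, new triples, blocked triples, and spans, and it exchanges $\up$ and $\down$. So it suffices to prove $|X|\le12k\,2^{i/2}(3/4)^{j/2}$.

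Cut $\rho$ into $\lceil k/2^j\rceil\le2k/2^j$ windows, each of at most $2^j$ consecutive positions. Consider a window with $q\ge3$ members of $X$, and let $c$ be the lowest of them. Let $\rho'$ be obtained from $\rho$ by moving $c$ to position $\min Z_i(c)$. Both this position and $\pos_\rho(c)$ belong to $Z_i(c)$, so
\begin{equation}\label{eq:budget}
\nu_t(\rho,c)+\nu_t(\rho',c)\le2^{i+1}.
\end{equation}

Let $a$ and $b$ be any two other members of $X$ in the window, with $a$ above $b$. We look at three orders.
\begin{itemize}
\item The order $\rho$ contains $abc$, with span less than $2^j$.
\item Since $\up(c)\ge2^j$, the candidate $c$ passes both $a$ and $b$ when it moves up. So $\rho'$ contains $cab$. Since $\pos_{\rho'}(b)\le\pos_\rho(c)$, its span is at most $\up(c)<2^{j+1}$.
\item Since $\down(a)\ge2^j$, moving $a$ in $\rho$ to position $\max Z_i(a)$ takes it below both $b$ and $c$. The resulting order contains $bca$. By the definition of $Z_i(a)$, the triple $bca$ is not blocked.
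\end{itemize}
By the last item, at least one of $abc$ and $cab$ is new. By the first two items, this triple contributes at least $3^{-j-1}$ to the left side of~\eqref{eq:budget}. Different pairs $\{a,b\}$ contribute different terms. Hence
\[
\frac{(q-2)^2}{2}\le\binom{q-1}{2}\le2^{i+1}3^{j+1},
\]
and so $q\le2+\sqrt{12\cdot2^i3^j}\le6\sqrt{2^i3^j}$. The last bound also holds for a window with $q\le2$. Multiplying it by the number of windows gives the required bound on $|X|$.
\end{proof}

Let $q_t(S,x)$ be the number of queries that Algorithm~\ref{alg:main} uses to insert $x$ into ${\succ_t}|_{S\setminus\{x\}}$. It is determined by the profile and by $t$, $S$, and $x$. We now bound its sum over $x$.

\begin{lemma}\label{lem:cost}
There is an absolute constant $K$ such that
\[
\sum_{x\in S}q_t(S,x)\le Kk+11\sum_{x\in S}\log\bigl(1+2\nu_t(\rho,x)\bigr).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:three}, the weights~\eqref{eq:weights} sum to at most $1+2\cdot2\cdot3<16$. The true position of $x$ has weight at least $2^{-\ell(x)}(1+\delta(x))^{-2}$. Lemma~\ref{lem:search} therefore gives
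\[
q_t(S,x)\le6+\ell(x)+2\log(1+\delta(x)).
\]
Put $y(x)=\max\{0,\lfloor\log\delta(x)\rfloor-5\ell(x)\}$ if $\delta(x)\ge1$, and $y(x)=0$ otherwise. Then $\log(1+\delta(x))\le1+5\ell(x)+y(x)$, and so
\[
q_t(S,x)\le8+11\ell(x)+2y(x).
\]
For $p\ge1$, Lemma~\ref{lem:twoway} with $j=5i+p$ bounds the number of candidates with $\ell(x)=i$ and $y(x)=p$. Since $(3/4)^5<1/4$,
\begin{align*}
\sum_{x\in S}y(x)
&\le24k\sum_{i\ge0}\sum_{p\ge1}p\,2^{i/2}(3/4)^{(5i+p)/2}\\
&\le24k\sum_{i\ge0}2^{-i/2}\sum_{p\ge1}p\,(3/4)^{p/2}=\OO(k).
\end{align*}
Finally, the minimality of $\ell(x)$ gives $2^{\ell(x)}\le1+2\nu_t(\rho,x)$.
\end{proof}

We are ready to prove the main result.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} uses sequential access, runs in polynomial time, and always outputs the correct profile. On every Condorcet profile, and in particular on every weakly single-crossing profile on median graphs, its expected number of queries is $\OO(mn\log(2+m/n))$.
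\end{theorem}

\begin{proof}
All weights in~\eqref{eq:weights} are positive, so every insertion is correct. The sets $Z_i(x)$ are computed by going through the positions and the triples. All novelties and weights are rational numbers of polynomial length. Hence the running time is polynomial.

Fix a Condorcet profile and $k\in\{2,\dots,m\}$. For each voter, $S=\{x_1,\dots,x_k\}$ is a uniformly random set of size $k$, and given $S$, the candidate $x_k$ is uniform in $S$. By linearity of expectation, the expected total cost of inserting $x_k$, over all voters, is the average over all $S$ of size $k$ of
\[
\frac1k\sum_{t=1}^n\sum_{x\in S}q_t(S,x).
\]
For every $S$, Lemma~\ref{lem:novelty} says that the $nk$ numbers $\nu_t({\succ_t}|_S,x)$ have mean at most $36k/n$. By Lemma~\ref{lem:cost} and the concavity of the logarithm, the displayed quantity is at most $Kn+11n\log(1+72k/n)$. Summing over $k$, the expected number of queries is at most
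\[
Kmn+11mn\log(1+72m/n)=\OO\bigl(mn\log(2+m/n)\bigr).
\]
Observation~\ref{obs:median} gives the statement about median graphs.
\end{proof}

Randomness is not needed if we count only queries.

\begin{corollary}\label{cor:det}
A deterministic algorithm that is given $m$ and $n$, and whose running time is unrestricted, elicits every Condorcet profile with sequential access using $\OO(mn\log(2+m/n))$ queries.
\end{corollary}

\begin{proof}
Let $N$ be the number of Condorcet profiles. Theorem~\ref{thm:main} and Lemma~\ref{lem:counting} give $\log N=\OO(mn\log(2+m/n))$. Let $\mu_t$ be the distribution of the $t$-th preference of a uniformly random Condorcet profile, conditioned on the preferences already elicited. Elicit voter $t$ by Lemma~\ref{lem:prior} with $\mu_t$. Since $\prod_t\mu_t(\succ_t)=1/N$, we use at most $\log N+2mn$ queries in total.
\end{proof}

\section{Lower Bounds}

In this section, we show that the preceding bounds are optimal already for single-crossing profiles. We place the candidates on a grid and let the voters rank them along a turning direction. Each direction produces many ties, and these can be broken freely because no pair is tied in two directions. This gives the following count.

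\begin{lemma}\label{lem:grid}
Let $M$ be the number of profiles that are single-crossing on the path $1,2,\dots,n$.
\begin{enumerate}
\item[(a)] If $m\ge8n$, then $\log M\ge\frac1{40}mn\log(2+m/n)$.
\item[(b)] If $4\le m<8n$, then $\log M\ge\frac1{96}m^2\log(2+n/m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b\ge2$, $h$, and $R$ be positive integers with $bh\le m$ and $2R(b-1)\le h$. Identify $bh$ candidates with the points $(i,j)\in[b]\times[h]$. All voters rank the other candidates last, in a fixed order. In \emph{round} $r\in[R]$, the point $(i,j)$ has score $j+ri$. A voter of round $r$ ranks the points by nondecreasing score, so only the ties remain to be decided.

The difference between the scores of two distinct points is either a nonzero constant or a strictly monotone function of $r$. So two points are tied in at most one round. If they are, then they have one order before this round and the opposite order after it. If they are never tied, then their order changes at most once. Moreover, each integer score from $rb+1$ to $h+r$ is shared by exactly $b$ points in round $r$. Each round therefore has at least $h-r(b-1)\ge h/2$ disjoint tied sets of size $b$.

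For (a), take $b=\lfloor\sqrt{m/(2n)}\rfloor\ge2$, $h=\lfloor m/b\rfloor\ge2nb$, and $R=n$. Put voter $t$ in round $t$. Every way of breaking the ties gives a single-crossing profile on the path, so $M\ge(b!)^{nh/2}$. From $b!\ge b^{b/2}$ and $bh\ge m/2$, we get $\log M\ge\frac18mn\log b$. The claim follows because $2+m/n\le2+2(b+1)^2\le b^5$.

For (b), take $b=2$, $h=\lfloor m/2\rfloor\ge m/3$, and $R=\min\{n,\lfloor m/4\rfloor\}\ge m/8$. Split the path into $R$ consecutive groups of at least $u=\lfloor n/R\rfloor\ge1$ voters, one group for each round. A pair that is tied in round $r$ may switch from its earlier order to its later order at any of at least $u+1$ places within or at the ends of group $r$. These choices are independent and give distinct single-crossing profiles, so $M\ge(u+1)^{Rh/2}$. Since $u+1\ge\max\{2,n/m\}$, we have $(u+1)^2\ge2+n/m$, and the claim follows.
\end{proof}

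When there are many voters, we use the single-swap instances of~\cite{DM16b,Dey16}, which also work against randomized algorithms.

\begin{theorem}\label{thm:lower}
Let $m\ge2$ and $n\ge1$. Every bounded-error algorithm that elicits single-crossing profiles with an unknown voter order has query complexity $\Omega(mn\log(2+m/n))$, even with random access. The same holds for the profiles that are single-crossing on one known tree, namely a path if $m\ge8n$ and a star otherwise.
\end{theorem}

\begin{proof}
For $m\ge8n$, both statements follow from Lemma~\ref{lem:counting} and Lemma~\ref{lem:grid}(a). For $m<8n$, it suffices to prove the bound $\Omega(mn)$.

Let $\PP_0$ be a profile in which all voters have the same preference. Form a \emph{variant} of $\PP_0$ by swapping two consecutive candidates for one voter, who is not the center of the star if $n\ge2$. There are $(m-1)\max\{1,n-1\}\ge mn/4$ variants. Each is single-crossing on the star, and also on any path that ends at the modified voter.

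A variant differs from $\PP_0$ in the answer to exactly one query, and different variants correspond to different queries. The algorithm outputs $\PP_0$ with probability at least $2/3$ on $\PP_0$, and with probability at most $1/3$ on the variant. With the same random bits, the two runs coincide unless that query is asked. So on input $\PP_0$ it is asked with probability at least $1/3$. The expected number of queries on $\PP_0$ is thus at least $mn/12$.
\end{proof}

Our bounds also determine the number of Condorcet profiles up to a constant factor in the exponent.

\begin{corollary}\label{cor:count}
For $m\ge2$ and $n\ge1$, there are $2^{\Theta(mn\log(2+m/n))}$ Condorcet profiles.
\end{corollary}

\begin{proof}
The upper bound was shown in the proof of Corollary~\ref{cor:det}. For $m\ge8n$, the lower bound follows from Lemma~\ref{lem:grid}(a) and Observation~\ref{obs:median}. Otherwise, let each voter start from $c_1\succ\dots\succ c_m$ and swap any subset of the pairs $\{c_1,c_2\},\{c_3,c_4\},\dots$. Any three candidates then appear in at most two orders, so we obtain $2^{n\lfloor m/2\rfloor}$ Condorcet profiles.
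\end{proof}

We finally consider a known single-crossing order with random access. Here a large electorate can be elicited with fewer than $mn$ queries.

\begin{theorem}\label{thm:known}
Let $m\ge4$. With random access, eliciting the profiles that are single-crossing on a known path has query complexity
\[
\Theta\bigl(mn\log(2+m/n)\bigr)\ \text{ if } n\le m,
\qquad
\Theta\bigl(m^2\log(2+n/m)\bigr)\ \text{ if } n\ge m.
\]
The upper bounds are attained deterministically in polynomial time, and the lower bounds hold for bounded-error algorithms.
\end{theorem}

\begin{proof}
The lower bounds follow from Lemmas~\ref{lem:counting} and~\ref{lem:grid}, since both expressions are $\Theta(m^2)$ when $m/8<n\le m$. For $n\le m$, Theorem~\ref{thm:tree} gives the upper bound.

For $n\ge m$, number the voters along the path and put $u=\lceil n/m\rceil$. Use Theorem~\ref{thm:tree} to elicit the voters $1,1+u,1+2u,\dots$ and the voter $n$. There are at most $m+1$ of them, so this takes $\OO(m^2)$ queries. If voters $1$ and $n$ agree on a pair of candidates, then all voters do. Any other pair changes its order between two consecutive elicited voters, and a binary search as in~\cite{DM16b} locates the change with at most $\lceil\log u\rceil$ queries. This determines the profile with at most $\binom m2\lceil\log u\rceil$ further queries.
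\end{proof}

For $n=m$, Theorem~\ref{thm:known} gives $\Theta(m^2)$. So the lower bound $\Omega(m^2\log n)$ stated in~\cite{Dey16} needs a restriction on $n$. The argument given there counts profiles that need not be single-crossing in the prescribed order.

\section{Conclusion and Future Work}

We have determined, up to a constant factor, the number of comparisons needed to elicit weakly single-crossing profiles on trees. The same bound, $\Theta(mn\log(2+m/n))$, holds for every class that contains all single-crossing profiles and consists of Condorcet profiles. This includes the weakly single-crossing profiles on median graphs.

For general Condorcet profiles, our polynomial-time algorithm is randomized. It remains open whether a deterministic polynomial-time algorithm can match it. We have not optimized the constants, and it would be interesting to know whether the leading constant separates lines, trees, and median graphs.

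\end{document}
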